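# On the linear convergence of projection algorithms: A short proof of the Bauschke–Borwein theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bauschke and Borwein proved that a linearly focusing, intermittent projection algorithm for finitely many intersecting closed convex sets in Hilbert space converges linearly, provided that the sets are boundedly linearly regular, the active weights stay away from 0, and the active relaxation parameters stay away from 0 and 2. We give a short, self-contained proof. In each window of the control, we select the time at which the distance to an active set is largest. By the triangle inequality, that set is remotest up to a constant factor, so this single step contracts the distance to the intersection. No descent inequalities have to be added up over the window. The selection extends an observation of Borodin and Kopecká.

**Key words.** convex feasibility problem, projection algorithm, intermittent control, linear regularity, linear convergence

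## 1. Introduction, background, and notation

Let $X$ be a real Hilbert space, and let $C_1,\dots,C_N$ be closed convex subsets with
$$C:=C_1\cap\dots\cap C_N\neq\emptyset .$$
The *convex feasibility problem* asks for a point of $C$. Bauschke and Borwein [2], building on Flåm and Zowe [8], studied the following method for it.

> Starting from $x^{(0)}\in X$, the *projection algorithm* generates
> $$x^{(n+1)}:=x^{(n)}-\sum_{i=1}^N\lambda_i^{(n)}\alpha_i^{(n)}\bigl(x^{(n)}-P_i^{(n)}x^{(n)}\bigr).\tag{$*$}$$

Here $P_i^{(n)}$ projects onto a closed convex set $C_i^{(n)}\supseteq C_i$, the *relaxation parameters* $\alpha_i^{(n)}$ lie in $[0,2]$, and the *weights* $\lambda_i^{(n)}\ge0$ satisfy $\sum_i\lambda_i^{(n)}=1$. Their main theorem [2, Thm. 5.7] derives linear convergence from four hypotheses: linear focusing, intermittent control, uniform bounds on the active parameters, and bounded linear regularity. Our aim is a simpler proof under the same hypotheses.

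Earlier arguments fall into three groups.

**I. Remotest sets: One step at a time.**

- *Method:* If a remotest set is used, then linear regularity turns the descent inequality for that step into a contraction.
- *Basic results:* Agmon [1]; Gubin, Polyak, and Raik [9]; Bauschke and Borwein [2, Thm. 5.8].
- *Comments:* The argument is very short, but it appears to need a special control.

**II. Intermittent control: One window at a time.**

- *Method:* Over a window of $p$ steps, both the squared residuals and the squared displacement are bounded by the total decrease of the squared distance to a point of $C$.
- *Basic results:* Bauschke and Borwein [2, Thm. 5.7] use compositions of strongly attracting mappings. Bauschke, Noll, and Phan [3, Thm. 6.1] use the Cauchy–Schwarz inequality and a telescoping sum.
- *Comments:* The proof in [3] is the simplest we know. It is written for fixed averaged operators, but carries over to $(*)$.
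- *References:* For extensions and explicit rates, see Borwein, Li, and Tam [5], Dao and Phan [7], and Kolobov, Reich, and Zalas [10].

**III. Passing from one control to the other.**

- *Method:* A control that visits all sets regularly is shown to use nearly remotest sets.
- *Basic results:* A qualitative statement for cyclic control is recorded by Censor and Zenios [6, §5.1]. Borodin and Kopecká [4, proof of Cor. 1.1] consider unrelaxed projections onto one set $C_i$ at a time. They show, by contradiction and a growth estimate, that every window contains a step whose set is remotest up to the factor $6p$.
- *Comments:* They apply this to weak convergence and, for quasi-symmetric sets, to norm convergence. They also estimate the rate of remote projections when $C$ has an interior point [4, Rem. 3].

We prove the theorem of group II by the method of group I. The idea of such a reduction belongs to group III. Our contribution is an explicit choice of the good step (Lemma 2.3), which makes the reduction immediate and allows relaxations, weights, and supersets.

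Section 2 contains the two tools. In §3 we prove the theorem and compare the argument with its predecessors. In §4 the same tools give the other three convergence theorems of [2, §5].

We now fix the terminology, which is that of [2]. An index $i$ is *active at* $n$ if $\lambda_i^{(n)}>0$. The algorithm is

- *$p$-intermittent* if every index is active at least once in each *window*, that is, in each set of $p$ consecutive nonnegative integers;
- *linearly focusing* if, for some $\beta>0$, we have $\beta\,d(x^{(n)},C_i)\le d(x^{(n)},C_i^{(n)})$ whenever $n$ is large and $i$ is active at $n$.

The tuple $(C_1,\dots,C_N)$ is *boundedly linearly regular* if each bounded set $S$ admits a constant $\kappa>0$ with
$$d(x,C)\le\kappa\max_j d(x,C_j)\qquad(x\in S).\tag{1.1}$$
It is *linearly regular* if one $\kappa$ serves for $S=X$. A sequence converges to $x$ *linearly with rate* $q\in[0,1[$ if its $n$th term is within a constant multiple of $q^n$ of $x$. We write
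$$d_n:=d(x^{(n)},C),\qquad \mu_i^{(n)}:=\lambda_i^{(n)}\alpha_i^{(n)}\Bigl(2-\sum_j\lambda_j^{(n)}\alpha_j^{(n)}\Bigr)\ge0 .$$

Only the following textbook results are used without proof. The third is needed only for Theorem 4.2.

**Facts 1.1.** *Let $S\subseteq X$ be nonempty, closed, and convex, with projection $P_S$.*

(i) *$\langle x-P_Sx,\;P_Sx-c\rangle\ge0$ for $x\in X$ and $c\in S$.*

(ii) *$d(x,S)\le\|x-y\|+d(y,S)$ for $x,y\in X$.*

(iii) *Bounded sequences in $X$ have weakly convergent subsequences.*

## 2. Two tools: Descent and peak times

The first tool is standard; compare [2, Lem. 3.2 and Thm. 2.16], which have their roots in [8, 9]. We prove all that we use.

**Lemma 2.1** (descent). *Every projection algorithm has the following properties.*

(i) *For each $c\in C$, the sequence $(\|x^{(n)}-c\|)$ is nonincreasing. In particular, $(x^{(n)})$ is bounded.*

(ii) *$d_{n+1}^2\le d_n^2-\mu_i^{(n)}d^2(x^{(n)},C_i^{(n)})$ for all $n$ and $i$. In particular, $(d_n)$ is nonincreasing.*

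(iii) *If $d_n\to0$, then $(x^{(n)})$ converges to some $x\in C$, and $\|x^{(n)}-x\|\le2d_n$ for all $n$.*

*Proof.* Fix $n$ and $c\in C$. Put $u_i:=x^{(n)}-P_i^{(n)}x^{(n)}$, $w_i:=\lambda_i^{(n)}\alpha_i^{(n)}$, and $s:=\sum_iw_i\le2$. Fact 1.1(i) gives $\langle x^{(n)}-c,u_i\rangle\ge\|u_i\|^2$, and convexity of $\|\cdot\|^2$ gives $\|\sum_iw_iu_i\|^2\le s\sum_iw_i\|u_i\|^2$. Expanding the square, we get
$$\|x^{(n+1)}-c\|^2=\Bigl\|x^{(n)}-c-\sum_iw_iu_i\Bigr\|^2\le\|x^{(n)}-c\|^2-(2-s)\sum_iw_i\|u_i\|^2 .$$
This proves (i), and the choice $c=P_Cx^{(n)}$ proves (ii).

For $m\ge n$, both $x^{(m)}$ and $x^{(n)}$ lie within $d_n$ of $P_Cx^{(n)}$, by (i). Hence $\|x^{(m)}-x^{(n)}\|\le2d_n$. If $d_n\to0$, the sequence is therefore Cauchy and its limit lies in $C$. Letting $m\to\infty$ gives (iii). ∎

The second tool selects the step to which Lemma 2.1(ii) will be applied.

**Definition 2.2.** Set
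$$r_n:=\max\{d(x^{(n)},C_i): i\text{ is active at }n\}.$$
An active index that attains this maximum is *leading at* $n$. A *peak time* of a window $W$ is a $k\in W$ with $r_k=\max_{n\in W}r_n$.

**Lemma 2.3** (peak times). *If the algorithm is $p$-intermittent and $k$ is a peak time of a window $W$, then*
$$\max_j d(x^{(k)},C_j)\le 2p\,r_k.\tag{2.1}$$

*Proof.* Since $C_i^{(n)}\supseteq C_i$ and $\alpha_i^{(n)}\le2$, formula $(*)$ gives $\|x^{(n+1)}-x^{(n)}\|\le2r_n\le 2r_k$ for $n\in W$. Any index $j$ is active at some $m\in W$, so
$$d(x^{(k)},C_j)\le\|x^{(k)}-x^{(m)}\|+d(x^{(m)},C_j)\le2(p-1)r_k+r_k.\qquad∎$$

**Remark 2.4.** If all relaxation parameters are at most 1, the same proof gives $p$ in place of $2p$. This includes the observation of Borodin and Kopecká quoted in §1, with a smaller constant.

## 3. Linear convergence: The main theorem

As in [2], the numbers $p$, $\beta$, and $\varepsilon$ below are regarded as constants of the algorithm. They are held fixed when different starting points are compared.

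**Theorem 3.1** (Bauschke and Borwein [2, Thm. 5.7]). *Let the projection algorithm be $p$-intermittent and linearly focusing with constant $\beta$, and let $(C_1,\dots,C_N)$ be boundedly linearly regular. Assume that, for some $\varepsilon>0$,*
$$\varepsilon\le\alpha_i^{(n)}\le2-\varepsilon\quad\text{and}\quad\varepsilon\le\lambda_i^{(n)}$$
*whenever $n$ is large and $i$ is active at $n$. Then $(x^{(n)})$ converges linearly to a point of $C$. If the tuple is linearly regular, then one rate serves for all starting points.*

*Proof.* Let the focusing inequality and the parameter bounds hold for $n\ge n_0$. For such $n$, every active index satisfies $\mu_i^{(n)}\ge\varepsilon^3$. The iterates are bounded, so they all satisfy (1.1) with one $\kappa$. We have $\varepsilon\le1$ and may assume $\beta\le1\le\kappa$. Thus
$$\theta:=\Bigl(1-\frac{\varepsilon^3\beta^2}{4p^2\kappa^2}\Bigr)^{1/2}\in\;]0,1[ .$$

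Let $n\ge n_0$, and let $k$ be a peak time of $\{n,\dots,n+p-1\}$. By (1.1) and (2.1), $d_k\le2p\kappa\,r_k$. Lemma 2.1(ii), applied to an index that is leading at $k$, now gives
$$d_{k+1}^2\le d_k^2-\varepsilon^3\beta^2r_k^2\le\theta^2d_k^2.\tag{3.1}$$
Since $(d_n)$ is nonincreasing,
$$d_{n+p}\le d_{k+1}\le\theta d_k\le\theta d_n .$$

It follows that $d_n\le d_0\,\theta^{\lfloor(n-n_0)/p\rfloor}$ for all $n$. By Lemma 2.1(iii), the iterates converge to some $x\in C$, and
$$\|x^{(n)}-x\|\le2d_0\,\theta^{\lfloor(n-n_0)/p\rfloor}.$$
This is linear convergence with rate $\theta^{1/p}$. Under linear regularity, $\kappa$, and hence $\theta$, can be chosen independently of $x^{(0)}$. ∎

**Remarks 3.2** (comparison with earlier proofs).

(i) The proof in [2] rests on the calculus of attracting mappings (Lemma 2.4 and Propositions 2.10 and 2.12 there). None of it is needed here.

(ii) Besides the content of Lemma 2.1 and the triangle inequality, the proof in [3] uses three further steps:

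- a second descent inequality, $\sigma\|x^{(n+1)}-x^{(n)}\|^2\le\|x^{(n)}-c\|^2-\|x^{(n+1)}-c\|^2$, with a uniform $\sigma>0$;
- the Cauchy–Schwarz inequality over the window;
- a telescoping sum with a common point $c$, which is then merged with the estimate for the residual.

The choice of a peak time replaces all three.

(iii) The second descent inequality is not used implicitly either. Our proof needs only the windows that start at $n_0,n_0+p,\dots$, and we may take the earliest peak time in each. Hence focusing and the parameter bounds are needed only at times when $r_n$ exceeds all earlier values in its window. At the other times, any step of the form $(*)$ is allowed, as long as the control remains $p$-intermittent. This includes a reflection in a hyperplane $C_i$, which preserves the distance to every point of $C$. If such a reflection moves the iterate, the second descent inequality fails for every $\sigma>0$.

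**Remark 3.3** (the constant). With the other constants fixed, our $1-\theta^2$ has order $p^{-2}$. The corresponding quantity has order $2^{-p}$ in [2] and $p^{-1}$ in [3]. The better order is not part of Theorem 3.1, but it can be recovered by restoring the summation of [3]. Let $W=\{n,\dots,n+p-1\}$ with $n\ge n_0$. The triangle inequality, used as in Lemma 2.3, gives $d(x^{(n)},C_j)\le2\sum_{l\in W}r_l$ for every $j$. The first inequality in (3.1) holds at every time in $W$, so
$$d_n^2\le4\kappa^2p\sum_{l\in W}r_l^2\le\frac{4\kappa^2p}{\varepsilon^3\beta^2}\bigl(d_n^2-d_{n+p}^2\bigr).$$

For a single step, the orders of $p$ in (2.1) and (3.1) cannot be improved.

**Example 3.4.** Let $X=\mathbb R^2$ and $N=p\ge3$, and let $C_j$ be the line through 0 at angle $j\pi/p$. Then $C=\{0\}$. For any $x\ne0$, one of the lines is within angle $\pi/(2p)$ of $x^\perp$, so (1.1) holds with $\kappa=\sqrt2$. Start at a nonzero point of $C_p$ and project cyclically onto $C_1,\dots,C_p$. We may take $\varepsilon=\beta=1$. Then $r_n=d_n\sin(\pi/p)$, and at every step
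$$\max_jd(x^{(n)},C_j)\ge\frac{p}{\pi\sqrt2}\,r_n,\qquad d_{n+1}^2=d_n^2-r_n^2\ge\Bigl(1-\frac{\pi^2}{p^2}\Bigr)d_n^2 .$$

## 4. A further harvest: Remotest sets and norm convergence

The algorithm *considers remotest sets* if $r_n=\max_jd(x^{(n)},C_j)$ for all $n$. In that case, the leading indices are the active remotest indices of [2], and (2.1) holds at every time with $p=1$.

The next result contains [2, Thm. 5.8]. For intermittent control, it also dispenses with a lower bound on the weights of the nonleading indices.

**Theorem 4.1** (linear convergence). *Let the algorithm be linearly focusing, and let it be intermittent or consider remotest sets. Let $(C_1,\dots,C_N)$ be boundedly linearly regular. Assume that there are $\eta>0$ and indices $i_n$, leading at $n$, with $\mu_{i_n}^{(n)}\ge\eta$ for large $n$. Then $(x^{(n)})$ converges linearly to a point of $C$. If the tuple is linearly regular and the constants of the algorithm, including $\eta$, are fixed, then one rate serves for all starting points.*

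*Proof.* We may assume $\eta\le1$. Repeat the proof of Theorem 3.1 with $\eta$ in place of $\varepsilon^3$, using the index $i_k$ in (3.1). If the algorithm considers remotest sets, take $p=1$. ∎

Norm convergence requires only qualitative hypotheses. The tuple is *boundedly regular* if, for bounded sequences $(y_n)$, the condition $\max_jd(y_n,C_j)\to0$ implies $d(y_n,C)\to0$. The algorithm is *strongly focusing* if, for each $i$ and along each weakly convergent subsequence of iterates at which $i$ is active, the condition $d(x^{(n)},C_i^{(n)})\to0$ implies $d(x^{(n)},C_i)\to0$.

**Theorem 4.2** (Bauschke and Borwein [2, Thms. 5.2 and 5.3]). *Let the algorithm be strongly focusing and let $(C_1,\dots,C_N)$ be boundedly regular. Then $(x^{(n)})$ converges in norm to a point of $C$ under either of the following conditions.*

(i) *The algorithm is $p$-intermittent and $\sum_n\nu_n=+\infty$, where*
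$$\nu_n:=\min\{\mu_i^{(l)}: np\le l<(n+1)p,\ i\text{ is active at }l\}.$$

(ii) *The algorithm considers remotest sets and $\sum_n\mu_{i_n}^{(n)}=+\infty$ for some choice of leading indices $i_n$.*

*Proof.* In case (i), choose any leading indices $i_n$, and let $K$ consist of one peak time from each window $\{np,\dots,(n+1)p-1\}$. In case (ii), let $K$ consist of all times and put $p=1$. In both cases, (2.1) holds on $K$ and $\sum_{k\in K}\mu_{i_k}^{(k)}=+\infty$. On the other hand, Lemma 2.1(ii) gives
$$\sum_{k\in K}\mu_{i_k}^{(k)}\,d^2(x^{(k)},C_{i_k}^{(k)})\le d_0^2 .$$
Hence $d(x^{(k)},C_{i_k}^{(k)})\to0$ along a subsequence of $K$. Passing to a further subsequence, we may assume that $i_k$ is constant and that $x^{(k)}$ converges weakly. Along this subsequence, strong focusing gives $r_k\to0$, and then (2.1) and bounded regularity give $d_k\to0$. By monotonicity, the whole sequence $(d_n)$ tends to 0, so Lemma 2.1(iii) applies. ∎

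## References

Where an arXiv number is given, statement numbers refer to the arXiv text.

[1] S. Agmon, *The relaxation method for linear inequalities*, Canad. J. Math., 6 (1954), pp. 382–392.

[2] H. H. Bauschke and J. M. Borwein, *On projection algorithms for solving convex feasibility problems*, SIAM Rev., 38 (1996), pp. 367–426.

[3] H. H. Bauschke, D. Noll, and H. M. Phan, *Linear and strong convergence of algorithms involving averaged nonexpansive operators*, J. Math. Anal. Appl., 421 (2015), pp. 1–20; arXiv:1402.5460.

[4] P. A. Borodin and E. Kopecká, *Convergence of remote projections onto convex sets*, arXiv:2312.17574.

[5] J. M. Borwein, G. Li, and M. K. Tam, *Convergence rate analysis for averaged fixed point iterations in the presence of Hölder regularity*, arXiv:1510.06823.

[6] Y. Censor and S. A. Zenios, *Parallel Optimization: Theory, Algorithms, and Applications*, Oxford University Press, New York, 1997.

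[7] M. N. Dao and H. M. Phan, *Linear convergence of projection algorithms*, Math. Oper. Res., 44 (2019), pp. 715–738; arXiv:1609.00341.

[8] S. D. Flåm and J. Zowe, *Relaxed outer projections, weighted averages and convex feasibility*, BIT, 30 (1990), pp. 289–300.

[9] L. G. Gubin, B. T. Polyak, and E. V. Raik, *The method of projections for finding the common point of convex sets*, USSR Comput. Math. Math. Phys., 7 (1967), pp. 1–24.

[10] V. I. Kolobov, S. Reich, and R. Zalas, *Weak, strong and linear convergence of a double-layer fixed point algorithm*, arXiv:1703.09426.
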